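# Residual Rates of Viscosity Iterative Algorithms with Random Step Sizes for Split Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Duan, Zheng and Zhao proved that a viscosity algorithm for the split common fixed point problem converges strongly when its step sizes vary freely in a compact admissible interval. We show that no residual rate can be added to their theorem, even for a typical sequence of step sizes. Fix any admissible viscosity parameters. For almost every realization of nondegenerate i.i.d. step sizes in such an interval, there is a linear problem in $\ell^2$, depending on the realization, whose residual exceeds any prescribed null sequence infinitely often for a suitable constant contraction. We also determine the critical exponent for a vanishing random fluctuation. Consider linear mappings, a constant contraction, parameters $1/(n+1)$ and admissible step sizes $\bar\tau+(n+1)^{-p}\xi_n$, with $\xi_n$ centered, nondegenerate and i.i.d. Almost surely, the worst-case residual after $N$ iterations has order $N^{-1/2}$ if $p>1/4$, and is at least $cN^{-2p}$ infinitely often if $0\le p<1/4$.

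**Keywords:** viscosity iterative algorithm; split common fixed point problem; averaged mapping; asymptotic regularity; random step sizes; lower bound

**MSC:** 47H09; 47H10; 47J25; 60G50

## 1. Introduction

Consider a bounded linear operator $A:H_1\to H_2$ between real Hilbert spaces, and averaged mappings $U:H_1\to H_1$ and $T:H_2\to H_2$ with coefficients $\gamma_1,\gamma_2\in(0,1)$. The *split common fixed point problem* (SCFPP) of Censor and Segal [1] asks for

$$x^*\in Fix(U)\quad\text{with}\quad Ax^*\in Fix(T).$$

We normalize $\|A\|\le1$ and measure infeasibility by the residual

$$r(x)=\|x-Ux\|+\|Ax-TAx\|.$$

Duan, Zheng and Zhao [2] studied the viscosity iteration

$$x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)V_{\tau_n}x_n,\qquad V_\tau=U\big(I-\tau A^*(I-T)A\big),\tag{1}$$

where $h$ is a contraction. For consistent problems they obtained strong convergence, also under summable perturbations, provided that

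$$\alpha_n\in[0,1],\quad\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\qquad\tau_n\in[a,b]\subset(0,1/\gamma_2).\tag{2}$$

A feature of their theorem is that it places no condition on the differences of consecutive parameters.

For a constant step size, quantitative results are available. In 2017, Sabach and Shtern [3] proved an $O(1/n)$ bound on the fixed point residual of the viscosity method with suitable parameters. In 2021, Lieder [4] found the sharp bound for constant $h$. Applied to $V_\tau$, these results give $r(x_n)=O(n^{-1/2})$.

Later work allows more general coefficients and varying mappings. The rates of Cheval [5], Firmino and Leuştean [6], and Dumitru and Leuştean [7] use quantitative control of the variation of the data. Barros, Guigues, Behling and Santos [8] instead assume a Hölder error bound in finite dimensions.

On the negative side, Evron et al. [9] showed that the worst-case forgetting of a product of projections need not decay when the projections and their order are chosen freely. They also showed that a random order restores a rate in expectation for a fixed problem.

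In (1), only the scalar $\tau_n$ changes the operator. We ask whether a *given* step size sequence has a residual rate valid for all problems, and we answer this for almost every sequence. Take

$$\tau_n=\bar\tau+\zeta_n,\qquad\zeta_n=\varepsilon_n\xi_n,\tag{3}$$

where $\varepsilon_n\in(0,1]$ is deterministic and the $\xi_n$ are i.i.d. with $\mathbb E\xi_n=0$, $\mathbb E\xi_n^2>0$ and $\bar\tau+\xi_n\in[a,b]$. Let $R_N$ be the worst residual at time $N$ over normalized linear problems with constant $h$ (Definition 2). We prove that the following statements hold almost surely.

* If $\varepsilon_n\equiv1$, then $R_N\not\to0$, whichever sequence $\{\alpha_n\}$ in (2) was fixed (Theorem 2).
* If $\alpha_n=1/(n+1)$ and $\varepsilon_n=(n+1)^{-p}$, then $R_N$ has order $N^{-1/2}$ for $p>1/4$, whereas $\limsup N^{2p}R_N>0$ for $0\le p<1/4$ (Theorem 3).

The worst problem is selected after the step sizes, as in any guarantee for a fixed schedule. The lower bounds pass to every larger class of problems, including the classes in Theorems 1 and 2 of [2].

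Our construction sends a pulse along a line and uses the fluctuations $\zeta_n$ to narrow it. It borrows matched filtering from signal processing [10] and the use of position as a clock from Feynman [11].

## 2. Preliminaries

Positive constants $c,C$ may change from line to line. They may depend on $\gamma_1,\gamma_2,a,b,\bar\tau$, the law of $\xi_0$ and, in Theorem 3, on $p$. For a random vector $X$, put $\|X\|_k=(\mathbb E\|X\|^k)^{1/k}$.

If $X=\sum_l\xi_la_l$ with deterministic $a_l$ in a Hilbert space, expansion of the fourth moment and Hölder's inequality give

$$c\Big(\sum_l\|a_l\|^2\Big)^{1/2}\le\|X\|_1\le\|X\|_4\le C\Big(\sum_l\|a_l\|^2\Big)^{1/2}.\tag{4}$$

**Definition 1.** *A mapping is $\gamma$-averaged if it equals $(1-\gamma)I+\gamma G$ for some nonexpansive $G$.*

A linear mapping $I-F$ is $\gamma$-averaged exactly when $\|Fx\|^2\le2\gamma\langle Fx,x\rangle$ for all $x$. A composition of two $\gamma/2$-averaged mappings is $\gamma$-averaged.

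**Definition 2.** *Given $\{\alpha_n\}$ and $\{\tau_n\}$, let $R_N$ be the supremum of $r(x_N)$ over separable Hilbert spaces, operators $\|A\|\le1$, linear mappings $U,T$ that are $\gamma_1$- and $\gamma_2$-averaged, and data $h\equiv x_0=u$ with $\|u\|\le1$. Let $R_N^0\le R_N$ be the supremum restricted to $H_1=H_2$ and $A=I$.*

Each such problem has the solution $0$. Moreover, $\|V_\tau\|\le1$, $\|x_n\|\le1$, and $r$ is a seminorm with $r(x)\le4\|x\|$. Both suprema are Lipschitz functions of $\tau_0,\dots,\tau_{N-1}$, and hence measurable.

**Lemma 1.** *Let $U,T,A$ be as in Definition 2, let $V=V_\tau$ with $\tau\in[a,b]$, and let $B=-UA^*(I-T)A$. Define a seminorm by $|x|_V^2=\|x\|^2-\|Vx\|^2$, and define $|\cdot|_{V^*}$ likewise. Then*

(i) $r(x)+\|Bx\|+\|x-Vx\|\le C|x|_V$ *and* $\|B^*x\|+\|x-V^*x\|\le C|x|_{V^*}$;

(ii) $\sum_{k\ge0}|V^kx|_V^2\le\|x\|^2$, *and the same holds for* $V^*$;

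(iii) $|V^kx|_V\le C(k+1)^{-1/4}\|x\|$.

**Proof.** Put $v=(I-T)Ax$ and $x'=x-\tau A^*v$. Averagedness gives

$$|x|_V^2\ge\tau(\gamma_2^{-1}-\tau)\|v\|^2+(\gamma_1^{-1}-1)\|x'-Ux'\|^2.$$

The adjoints $U^*,T^*$ are averaged with the same coefficients, so

$$|x|_{V^*}^2\ge(\gamma_1^{-1}-1)\|x-U^*x\|^2+\tau(\gamma_2^{-1}-\tau)\|(I-T^*)AU^*x\|^2.$$

These inequalities imply (i). The sum in (ii) telescopes. By (i) and (ii), the nonincreasing sequence $\|V^k(I-V)x\|^2$ has sum at most $C\|x\|^2$. Now (iii) follows from $|y|_V^2\le2\|y\|\|y-Vy\|$. □

Fix an integer $g\ge2/\gamma_1$ and put $\kappa=(b^2+2)/\min\{\gamma_1,\gamma_2\}$.

**Lemma 2.** *Let $Z$ be an orthogonal operator and $J$ a skew-adjoint operator on a Hilbert space, with $\|J\|\le1/\kappa$. Set $A=I$ and*

$$\Lambda=(1-g^{-1})I+g^{-1}Z^g,\qquad U=\Lambda(I-\bar\tau J+\kappa J^2),\qquad T=I+J+\kappa J^2.$$

*Then $U$ is $\gamma_1$-averaged, $T$ is $\gamma_2$-averaged, and $r(x)\ge\|Jx\|$. For $\tau\in[a,b]$, we have $V_\tau=\Lambda W_\tau$, where $\|W_\tau\|\le1$ and*

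$$W_\tau=I+(\tau-\bar\tau)J+P_\tau(J)J^2.\tag{5}$$

*Here $P_\tau$ is a quadratic polynomial, independent of $J$, with coefficients bounded by $C$.*

**Proof.** Let $F$ be $\bar\tau J-\kappa J^2$ or $-J-\kappa J^2$. Since $Jx\perp J^2x$,

$$\langle Fx,x\rangle=\kappa\|Jx\|^2,\qquad\|Fx\|^2\le(b^2+2)\|Jx\|^2.$$

Thus $I-F$ is $\frac12\min\{\gamma_1,\gamma_2\}$-averaged, while $\Lambda$ is $\gamma_1/2$-averaged. The same orthogonality gives $\|x-Tx\|\ge\|Jx\|$. Finally, expand the product of the two nonexpansive factors in

$$W_\tau=(I-\bar\tau J+\kappa J^2)(I+\tau J+\tau\kappa J^2).\qquad\square$$

On the real space $L^2=L^2(\mathbb R)$, we always take $(Zf)(q)=f(q-1)$. The operator $\Gamma=Z^{-1}\Lambda$ is an average of translations with mean displacement zero. Taylor's formula therefore yields

$$\|\Gamma f-f\|+\|\Gamma^*f-f\|\le C\|f''\|,\qquad\|\Lambda^kf-Z^kf\|\le Ck\|f''\|.\tag{6}$$

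Let $\mathcal Q_\ell$ be the set of translation-invariant linear operators on $L^2$ that have norm at most one and enlarge supports by at most $4\ell$ on each side. Hats denote the unitary Fourier transform.

**Lemma 3.** *If $f,y\in L^2$ are supported in one interval of length $2\ell$, then some $Q\in\mathcal Q_\ell$ satisfies $\langle Qf,y\rangle=\frac13\int|\hat f||\hat y|$.*

**Proof.** The inverse Fourier transform of $\Psi=\hat f\,\overline{\hat y}$ is supported in $[-2\ell,2\ell]$. Let $\mathcal K$ be the de la Vallée Poussin kernel for which $\int\mathcal K(\vartheta)e^{iq\vartheta}d\vartheta$ equals one when $|q|\le2\ell$ and zero when $|q|\ge4\ell$. It is real and even, $\int|\mathcal K|\le3$, and $\mathcal K*\Psi=\Psi$.

Let $Q$ have the Fourier multiplier $\chi=\frac13\mathcal K*(\overline\Psi/|\Psi|)$, with $0/0=0$. Then $|\chi|\le1$ and $\chi(-\vartheta)=\overline{\chi(\vartheta)}$. The convolution kernel of $Q$ is supported in $[-4\ell,4\ell]$, and $\int\chi\Psi=\frac13\int|\Psi|$. □

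We write $(f\wedge y)x=\langle x,y\rangle f-\langle x,f\rangle y$. An operator $J$ on $L^2$ *lives on* an interval if $J=\mathbf 1J\mathbf 1$, where $\mathbf 1$ is the indicator of that interval.

Fix $\psi\in C_c^\infty(-1,1)$ with $\|\psi\|=1$. For $0<\varepsilon\le1$, define the pulses

$$w_n=\varepsilon^{2/5}n^{3/5},\qquad\psi_n(q)=w_n^{-1/2}\psi(q/w_n).$$

The next lemma narrows an arbitrarily wide pulse to width of order $\varepsilon^{-2}$, with a loss that is small uniformly in the initial width. Its index $n$ counts down.

**Lemma 4.** *Let $K$ be sufficiently large, $m=\lceil K\varepsilon^{-4}\rceil$, and $t\ge2m$ an integer. For $m<n\le t$, let the $\omega_n$ be independent copies of $\xi_0$ multiplied by deterministic numbers in $[\varepsilon,\min\{2\varepsilon,1\}]$. There is a skew-adjoint operator $J$ on $L^2$, depending on the $\omega_n$, that lives on $[-t+w_t,-m-w_m]$, has norm at most $CK^{-2/5}$, and for which the operators of Lemma 2 satisfy*

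$$\mathbb E\big\langle V_{\bar\tau+\omega_{m+1}}\cdots V_{\bar\tau+\omega_t}Z^{-t}\psi_t,\ Z^{-m}\psi_m\big\rangle\ge1-CK^{-1/20}.$$

*Neither $C$ nor the required size of $K$ depends on $\varepsilon$ or $t$.*

**Proof.** For $n\ge m$, we have $n^{1/2}\le w_n\le n^{3/5}$.

**Step 1.** Define $J$. Put $\phi_n=-\partial_n\psi_n$. Scaling and $\|\psi_n\|=1$ give

$$\phi_n\perp\psi_n,\qquad\|\phi_n\|+w_n^2\|\phi_n''\|\le\frac Cn,\qquad\|\psi_n''\|\le\frac C{w_n^2},\qquad\|\psi_{n-1}-\psi_n-\phi_n\|\le\frac C{n^2}.$$

Call $l\in(m,t]$ *active* if $[-l-w_l,-l+w_l]\subset[-t+w_t,-m-w_m]$. Set $G_l=\phi_l\wedge\psi_l$ for active $l$, and $G_l=0$ otherwise. Active indices satisfy $G_l\psi_l=\phi_l$. Inactive ones satisfy $l>t-2w_t$ or $l<m+3w_m$. Hence

$$\sum_l\|G_l\psi_l-\phi_l\|\le Cm^{-2/5}.\tag{7}$$

Define

$$J=\sum_{l=m+1}^t\frac{\omega_l}{\mathbb E\omega_l^2}\,Z^{-l}G_lZ^l.$$

The $l$th term has Hilbert–Schmidt norm at most $C/(\varepsilon l)$ and lives on $[-l-w_l,-l+w_l]$. A point of this interval lies in at most $Cw_l$ of the intervals, all with indices comparable to $l$. The Cauchy–Schwarz inequality thus gives

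$$\|J\|\le C\sup_{l>m}\frac{w_l}{\varepsilon l}\le CK^{-2/5}.$$

**Step 2.** Pass to a moving frame. Put

$$J^{(n)}=Z^nJZ^{-n},\qquad W^{(n)}=Z^nW_{\bar\tau+\omega_n}Z^{-n},\qquad v_t=\psi_t,\qquad v_{n-1}=\Gamma W^{(n)}v_n.$$

Then $\|v_n\|\le1$, and the inner product in the statement equals $\langle v_m,\psi_m\rangle$.

Suppose that $f$ is supported in $[-9w_n,9w_n]$. The $l$th term of $J^{(n)}$ annihilates $f$ unless $|l-n|\le9w_n+w_l$. As $m$ is large, this forces $w_l\le2w_n$ and $|l-n|\le11w_n\le n/2$. In particular, $J^{(n)}$ enlarges the support of $f$ by at most $4w_n$ on each side.

Let $j_n$ be the Hilbert–Schmidt norm of the sum of the terms with $|l-n|\le11w_n$. By (4), $\|j_n\|_4\le C\sqrt{w_n}/(\varepsilon n)$. Consequently,

$$\|\varepsilon j_n\|_2\le Cn^{-7/10},\qquad\|j_n^2\|_2+w_n^{-2}\le Cn^{-1}(\varepsilon^4n)^{-1/5}.\tag{8}$$

For $f$ supported in $[-5w_n,5w_n]$, the support property and (5) give

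$$\|J^{(n)}f\|\le j_n\|f\|,\qquad\|W^{(n)*}f-f+\omega_nJ^{(n)}f\|\le Cj_n^2\|f\|.\tag{9}$$

It follows from (6) and (9) that

$$W^{(n)*}\Gamma^*\psi_{n-1}=\psi_n+\phi_n-\omega_nJ^{(n)}\psi_n+O\big(w_n^{-2}+j_n^2+\varepsilon j_n/n\big).$$

Take the inner product with $v_n$ and sum over $n$. With $d_n=G_n\psi_n-\omega_nJ^{(n)}\psi_n$, the bounds (7) and (8) yield

$$\mathbb E\Big|\langle v_m,\psi_m\rangle-1-\sum_{n=m+1}^t\langle v_n,d_n\rangle\Big|\le CK^{-1/5}.\tag{10}$$

**Step 3.** Estimate the remaining sum. The vector $v_n$ depends on all the $\omega_l$, so we use summation by parts. We have

$$d_n=\sum_l\frac{\mathbb E(\omega_n\omega_l)-\omega_n\omega_l}{\mathbb E\omega_l^2}\,Z^{n-l}G_lZ^{l-n}\psi_n.$$

At most $Cw_n$ of the deterministic vectors in this sum are nonzero. Each is supported in $[-5w_n,5w_n]$, has norm at most $C/n$, and has second derivative of norm at most $C/(nw_n^2)$. The scalar coefficients are bounded by $C$. Coefficients belonging to different unordered pairs $\{n,l\}$ are orthogonal random variables.

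Split $(m,t]$ into consecutive blocks of integers. A block beginning at $\nu$ has length $\lceil\nu^{7/10}\rceil$, except that the last may be shorter. In a block $[\nu,\nu']$, put $D_n=\sum_{i=\nu}^nd_i$. Orthogonality gives

$$\mathbb E\|D_n\|^2+w_\nu^4\,\mathbb E\|D_n''\|^2\le C\nu^{7/10}w_\nu\nu^{-2}\le C\nu^{-7/10}.\tag{11}$$

Moreover,

$$\sum_{n=\nu}^{\nu'}\langle v_n,d_n\rangle=\langle v_{\nu'},D_{\nu'}\rangle+\sum_{n=\nu+1}^{\nu'}\langle v_{n-1}-v_n,D_{n-1}\rangle.$$

Since $D_{n-1}$ is supported in $[-5w_n,5w_n]$, (6) and (9) imply

$$|\langle v_{n-1}-v_n,D_{n-1}\rangle|\le\|(W^{(n)*}\Gamma^*-I)D_{n-1}\|\le C\|D_{n-1}''\|+C(\varepsilon j_n+j_n^2)\|D_{n-1}\|.$$

By (8) and (11), the expectation of the right side is at most $C\nu^{-7/10}\nu^{-7/20}$. The sum over the block therefore has expected absolute value at most $C\nu^{-7/20}$.

At most $C(2^im)^{3/10}$ blocks begin in $[2^im,2^{i+1}m]$. All blocks together thus contribute at most $Cm^{-1/20}\le CK^{-1/20}$. Combining this with (10) proves the lemma. □

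## 3. The Main Results

Put

$$\pi_{k,n}=\prod_{i=k}^{n-1}(1-\alpha_i),\qquad\mu_n=\sum_{k<n}\pi_{k,n}.$$

The number $\mu_n\le n$ measures the length of the memory of (1). We begin with a lower bound at a fixed time.

**Theorem 1.** *There are constants $c,C_0>0$ with the following property. Let $\alpha_n\in[0,1]$, and let the step sizes be given by (3). Suppose that $M:=\mu_N=\max_{n\le N}\mu_n$ and that $\varepsilon\in(0,1]$ satisfies*

(i) $\varepsilon\le\varepsilon_k\le2\varepsilon$ *for* $N-M/2\le k<N$;

(ii) $\sum_{k<n}\pi_{k,n}^2\varepsilon_k^2\le8\varepsilon^2M$ *for* $n\le N$;

(iii) $M\varepsilon^4\ge C_0$.

*Then $\mathbb P(R_N^0\ge c\varepsilon^2)\ge c$.*

**Proof.** We will choose $\eta>0$ small, then $K$ large, and finally $C_0$ large. Set

$$\ell=\lfloor M/40\rfloor,\quad t=\lfloor\ell/g\rfloor,\quad m=\lceil K\varepsilon^{-4}\rceil,\quad k_0=\lceil2w_m\rceil,$$

$$n_1=N-(t-m)-k_0,\qquad s=\eta/\sqrt M.$$

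These choices ensure that

$$t\ge2m,\quad N-n_1\le t,\quad w_t\le\ell/2,\quad s\le\eta\varepsilon,\quad M/w_t^2\le C(M\varepsilon^4)^{-1/5}\le\eta.$$

Also, $M=\mu_N\le\pi_{k,N}\mu_k+N-k$ and $\mu_k\le M$. Hence

$$\pi_{k,n}\ge\tfrac12\qquad\text{for }N-M/2\le k\le n\le N.\tag{12}$$

**Step 1.** Show that the anchor emits a random wave. Apply Lemma 2 on $\mathbb Re\oplus L^2$, with $\|e\|=1$, $Ze=e$ and $J^0=s\,\psi_t\wedge e$. Take $u=e$ and write the iterates as $x_k^0=\lambda_ke+f_k$. This problem is deterministic, so $\zeta_k$ is independent of $x_0^0,\dots,x_k^0$. By (5),

$$x_n^0-e=\sum_{k<n}\pi_{k,n}\Lambda^{n-k}\big(\zeta_kJ^0x_k^0+O(s^2)\big).$$

Martingale differences are orthogonal, so $\|\lambda_n-1\|_2\le C(s\sqrt M+s^2M)\le C\eta$ for $n\le N$.

The $L^2$ component satisfies

$$f_{k+1}=(1-\alpha_k)\Lambda(f_k+\theta_k\psi_t),\qquad|\theta_k-s\zeta_k\lambda_k|\le C(s^2\|f_k\|+s^3).\tag{13}$$

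Here we used that $(J^0)^2e$ is a multiple of $e$. Taking squared norms gives

$$\|f_n\|^2\le Y_n^2:=\sum_{k<n}\pi_{k,n}^2\big(2\theta_k\langle f_k,\psi_t\rangle+\theta_k^2\big),\qquad Y_n\ge0.\tag{14}$$

The variable $\zeta_k\lambda_k\langle f_k,\psi_t\rangle$ has mean zero. Thus (ii) and (13) imply

$$\mathbb EY_n^2\le C\eta^2\varepsilon^2+C\eta^2\max_{k\le N}\mathbb E\|f_k\|^2.$$

For small $\eta$, it follows that $\|f_n\|_2\le\|Y_n\|_2\le C\eta\varepsilon$ for $n\le N$.

Write $f=f_{n_1}$ and $Y=Y_{n_1}$. Using (13) again, together with the orthogonality of the terms containing $\zeta_k(\lambda_k-1)$, we get

$$\Big\|f-s\sum_{k<n_1}\pi_{k,n_1}\zeta_k\Lambda^{n_1-k}\psi_t\Big\|_2\le C\eta^2\varepsilon.\tag{15}$$

**Step 2.** Compress part of this wave into a pulse. Put $y=Z^{10\ell}\psi_t$ and define the seminorm

$$[v]=\sup_{Q\in\mathcal Q_\ell}\langle Qv,y\rangle\le\|v\|.$$

Let

$$\tilde f=s\sum_{9\ell\le n_1-k\le10\ell}\pi_{k,n_1}\zeta_kZ^{n_1-k}\psi_t.$$

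Both (i) and (12) apply to these indices. By Jensen's inequality, deleting the other terms from the sum in (15) cannot increase its expected seminorm. By (6), replacing $\Lambda$ with $Z$ in the retained terms costs at most $Cs\varepsilon\sqrt M\,M/w_t^2$. Therefore

$$\mathbb E[f]\ge\mathbb E[\tilde f]-C\eta^2\varepsilon.$$

The functions $\tilde f$ and $y$ are supported in $[9\ell-w_t,10\ell+w_t]$. Lemma 3 and (4) give

$$\mathbb E[\tilde f]\ge\frac s3\int\mathbb E\Big|\sum_{9\ell\le n_1-k\le10\ell}\pi_{k,n_1}\zeta_ke^{ik\vartheta}\Big|\,|\hat\psi_t(\vartheta)|^2d\vartheta\ge cs\varepsilon\sqrt\ell\ge c\eta\varepsilon.$$

Now fix $\eta$ sufficiently small. There are constants $c_1,C_1>0$, independent of $K$, such that

$$\mathbb E[f]\ge c_1\varepsilon,\qquad[f]\le Y,\qquad\|Y\|_2\le C_1\varepsilon.\tag{16}$$

**Step 3.** Assemble the problem. Fix a realization of the step sizes and any $Q\in\mathcal Q_\ell$. Let

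$$H=\mathbb Re\oplus L^2\oplus L^2\oplus\mathbb Re',$$

where $Z$ fixes the unit vectors $e,e'$ and translates both copies of $L^2$. A single function is understood to lie in the first copy. The map

$$\iota(\lambda e+v)=\lambda e+\big(Qv,(I-Q^*Q)^{1/2}v\big)$$

is an isometry that commutes with $Z$.

Put $q_0=10\ell+t-m$, $y'=Z^{q_0}\psi_m$ and $y''=Z^{k_0}y'$. Define three skew-adjoint operators.

* Let $J_1=\iota J^0\iota^*$. In the first copy of $L^2$, its range is supported in $[-5\ell,5\ell]$.
* Let $J_2$ be the operator of Lemma 4 for $\omega_n=\zeta_{n_1+t-n}$, translated by $10\ell+t$ and acting on the first copy. It lives on $[10\ell+w_t,q_0-w_m]$.
* Let $J_3=(\varepsilon/K)\,y''\wedge e'$.

Their ranges are mutually orthogonal, so products of different $J_i$ vanish. Their sum $J$ has norm at most $1/\kappa$. Let $\{x_n\}$ be generated by (1) for the problem of Lemma 2, with $u=e$. Then

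$$R_N^0\ge\|Jx_N\|\ge\frac\varepsilon K|\langle x_N,y''\rangle|.\tag{17}$$

Let $H(q)$ be the sum of $\mathbb Re'$ and the functions in the first copy supported in $[q,\infty)$. For

$$q\in\{9\ell,\ 10\ell+w_t,\ q_0-w_m,\ q_0+w_m\},$$

this subspace is invariant under $\Lambda,J_2,J_3$ and is annihilated by $J_1$. Passing to the quotient shows that deleting those $J_i$ whose ranges lie in $H(q)$ changes trajectories only by vectors in $H(q)$. In particular,

$$x_k-\iota x_k^0\in H(10\ell+w_t).$$

Put $x_k^\perp=x_k-\lambda_ke$. We obtain $\langle x_k^\perp,\iota\psi_t\rangle=\langle f_k,\psi_t\rangle$ and

$$x_{k+1}^\perp=(1-\alpha_k)\Lambda\big(W_k'x_k^\perp+\theta_k\iota\psi_t\big),$$

where $W_k'$ is the operator (5) for $J_2+J_3$ and $\tau_k$. This operator is nonexpansive and preserves inner products with $\iota\psi_t$. The calculation leading to (14) therefore applies again. Since also $y\perp H(10\ell+w_t)$, we have

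$$\|x_{n_1}^\perp\|\le Y,\qquad\langle x_{n_1}^\perp,y\rangle=\langle Qf,y\rangle.\tag{18}$$

**Step 4.** Follow the pulse until time $N$. Let $\Phi=V_{\tau_{N-1}}\cdots V_{\tau_{n_1}}$. Write $\Phi=\Phi''\Phi'$, where $\Phi'$ consists of the first $t-m$ iterations.

The vector $y$ lies in $H(9\ell)$, on which $J_1$ vanishes. The range of $J_3$ lies in $H(q_0+w_m)\perp y'$. Hence $\langle\Phi'y,y'\rangle$ is the inner product in Lemma 4. Denote it by $1-\delta$. Then $\delta\ge0$ does not depend on $Q$, and

$$\mathbb E\delta\le CK^{-1/20},\qquad\|\Phi'y-y'\|\le\sqrt{2\delta}.$$

On $H(q_0-w_m)$, which contains $y'$, we have $J=J_3$. On this subspace, $\|V_{\tau_k}-\Lambda\|\le C\varepsilon^2/K$ for $n_1\le k<N$. Since $w_m$ is comparable to $K^{3/5}\varepsilon^{-2}$, (6) gives

$$\|\Phi''y'-y''\|\le Ck_0\big(\varepsilon^2/K+w_m^{-2}\big)\le CK^{-2/5}.$$

Thus $\|\Phi y-y''\|\le\delta':=\sqrt{2\delta}+CK^{-2/5}$, where $\mathbb E\delta'\le CK^{-1/40}$. As $\|\Phi\|\le1$,

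$$\|\Phi^*y''-y\|^2\le2-2\langle\Phi y,y''\rangle\le2\delta'.\tag{19}$$

Finally, apply at most $t$ of the operators $V_\tau$ to $e$. Each application of $\Lambda$ advances the support by at most $g$. The component in the first copy therefore stays to the left of $5\ell+gt\le6\ell$, and $J_2,J_3$ never act. The resulting vector is orthogonal to $y''$. Expanding (1) from time $n_1$ now yields

$$\langle x_N,y''\rangle=\pi_{n_1,N}\langle\Phi x_{n_1}^\perp,y''\rangle.$$

Combine this with (12) and (17)–(19), and take the supremum over $Q$. For every realization,

$$R_N^0\ge\frac\varepsilon{2K}\,\Xi,\qquad\Xi:=[f]-Y\sqrt{2\delta'}\le Y.$$

By (16) and the Cauchy–Schwarz inequality, we can fix $K$ so that $\mathbb E\Xi\ge c_1\varepsilon/2$. Then

$$\frac{c_1\varepsilon}4\le\mathbb E\big(Y\mathbf 1_{\{\Xi\ge c_1\varepsilon/4\}}\big)\le C_1\varepsilon\,\mathbb P(\Xi\ge c_1\varepsilon/4)^{1/2},$$

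which proves the theorem. □

We first apply this bound to fluctuations of constant size.

**Theorem 2.** *Fix any sequence $\{\alpha_n\}$ satisfying (2). Let the $\tau_n$ be i.i.d. in $[a,b]$ with positive variance. Almost surely, the following statements hold.*

(i) $\limsup_{N\to\infty}R_N^0\ge c>0$.

(ii) *There are linear $\gamma_1$- and $\gamma_2$-averaged mappings $U,T$ on $\ell^2$, depending on the realization, with the following property. For every positive sequence $\varrho_n\to0$, there is a dense $G_\delta$ set of $u\in\ell^2$ for which (1), with $A=I$ and $h\equiv x_0=u$, satisfies*

$$\limsup_{n\to\infty}\frac{r(x_n)}{\varrho_n}=\infty.$$

**Proof.** Since $\alpha_n\to0$, we have $\mu_n\to\infty$. Hence $\mu_N=\max_{n\le N}\mu_n$ for infinitely many $N$. Theorem 1 applies at all sufficiently large such times, with $\varepsilon_n=\varepsilon=1$. Thus $\mathbb P(\limsup R_N^0\ge c)\ge c$.

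Changing the first $k$ step sizes changes $x_N$ by at most $2\pi_{k,N}$, uniformly over the problems in Definition 2. This bound tends to zero because $\sum\alpha_n=\infty$. Kolmogorov's zero–one law proves (i).

For a realization satisfying (i), choose $N_i\to\infty$ and problems $(U_i,T_i,u_i)$ with $A=I$ whose residuals at $N_i$ are at least $c/2$. Set $U=\bigoplus U_i$ and $T=\bigoplus T_i$. The bounded linear operators

$$u\longmapsto\varrho_n^{-1}\big((I-U)x_n,(I-T)x_n\big)$$

have unbounded norms. The Banach–Steinhaus theorem gives (ii). This last argument is standard in the theory of slow convergence [12]. □

Next, we let the fluctuations vanish and find the critical exponent.

**Theorem 3.** *Let $\alpha_n=1/(n+1)$, and let the step sizes be given by (3) with $\varepsilon_n=(n+1)^{-p}$. For the linear problems of Definition 2, the following statements hold almost surely.*

(i) *If $0\le p<1/4$, then $\limsup_{N\to\infty}N^{2p}R_N^0\ge c>0$.*

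(ii) *If $p>1/4$, then $0<\inf_{N\ge1}\sqrt N R_N\le\sup_{N\ge1}\sqrt NR_N<\infty$.*

**Proof.** Here $\pi_{k,n}=k/n$ and $\mu_n=(n-1)/2$ for $n\ge1$. If $p<1/4$, take $\varepsilon=N^{-p}$. Then $\sum_{k<N}\varepsilon_k^2\le2N\varepsilon^2$ and $N\varepsilon^4\to\infty$, so Theorem 1 applies for all large $N$. Since $N^{2p}\pi_{k,N}\to0$ for each fixed $k$, the zero–one argument above proves (i).

The lower bound in (ii) is proved in Example 1 below. For the upper bound, let $p>1/4$ and $n_0=\lceil N/2\rceil$.

**Step 1.** Isolate a property of the step sizes. Almost surely, for all large $N$ and all integer intervals $\mathcal I\subset[n_0,N)$,

$$\max_{|z|=1}\Big|\sum_{k\in\mathcal I}\zeta_kz^k\Big|\le\beta\sqrt{|\mathcal I|},\qquad\beta=CN^{-p}\sqrt{\log N}.\tag{20}$$

This is an estimate of Salem–Zygmund type [13]. To obtain it, apply Hoeffding's inequality at the roots of unity of order $N^3$, take a union bound over these points and the at most $N^2$ intervals, and use the Borel–Cantelli lemma. The derivative bound $CN^{2-p}$ extends the estimate to the circle.

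Fix such a realization. All estimates below are uniform over the problems in Definition 2. Note that

$$\beta N^{1/4}\log N\to0.\tag{21}$$

Use Lemma 1 with $V=V_{\bar\tau}$, so that $V_{\tau_n}=V+\zeta_nB$. Put $X_n=\sum_{l<n}V^lu$ and $\Delta_n=nx_n-X_n$. Then $\|\Delta_n\|\le2n$ and

$$\Delta_{n+1}=V\Delta_n+\zeta_nB(X_n+\Delta_n),\qquad|X_n|_V\le\sum_{l<N}|V^lu|_V\le\sqrt N\quad(n\le N).\tag{22}$$

**Step 2.** Bound the effect of one interval. For $\mathcal I=[i,j)\subset[n_0,N)$, define

$$z_{\mathcal I}=\sum_{k\in\mathcal I}\zeta_kV^{j-1-k}B(X_k+\Delta_k),\qquad E_{\mathcal I}^2=\sum_{k\in\mathcal I}\big(|\Delta_k|_V^2+\|\Delta_{k+1}-\Delta_k\|^2\big).$$

We claim that

$$\|z_{\mathcal I}\|\le C\beta\sqrt{N|\mathcal I|}+C\beta|\mathcal I|^{1/4}E_{\mathcal I}.\tag{23}$$

The part containing $X_k$ equals

$$\sum_{l<N}\Big(\sum_{k\in\mathcal I,\ k>l}\zeta_kV^{j-1-k}\Big)BV^lu.$$

Von Neumann's inequality [14] states that $\|P(V)\|\le\max_{|z|=1}|P(z)|$ for every polynomial $P$ and every Hilbert space operator with $\|V\|\le1$. Together with (20), (22) and Lemma 1(i), it bounds this part by $C\beta\sqrt{N|\mathcal I|}$.

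For the other part, take a unit vector $y$ and set $y_k=(V^*)^{j-1-k}y$ and $\varphi_k=\langle B\Delta_k,y_k\rangle$. We have

$$\varphi_{k+1}-\varphi_k=\langle\Delta_{k+1}-\Delta_k,B^*y_{k+1}\rangle+\langle B\Delta_k,(I-V^*)y_{k+1}\rangle.$$

Lemma 1 and the Cauchy–Schwarz inequality show that the total variation of $\varphi$ on $\mathcal I$ is at most $CE_{\mathcal I}$, and that $\sum_{\mathcal I}|\varphi_k|\le C\sqrt{|\mathcal I|}E_{\mathcal I}$.

Split $\mathcal I$ into intervals $\mathcal I'$ of length comparable to $\sqrt{|\mathcal I|}$. Summation by parts and (20) give

$$\Big|\sum_{k\in\mathcal I'}\zeta_k\varphi_k\Big|\le\beta\sqrt{|\mathcal I'|}\Big(\frac1{|\mathcal I'|}\sum_{k\in\mathcal I'}|\varphi_k|+2\sum_{k,k+1\in\mathcal I'}|\varphi_{k+1}-\varphi_k|\Big).$$

Summing over $\mathcal I'$ and taking the supremum over $y$ proves (23).

**Step 3.** Show that $\|\Delta_N\|$ and $E:=E_{[n_0,N)}$ are $O(N^{3/4})$. For $n_0\le n\le N$, the binary expansion of $n-n_0$ splits $[n_0,n)$ into intervals of the dyadic grid starting at $n_0$, at most one of each length. With this partition,

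$$\Delta_n=V^{n-n_0}\Delta_{n_0}+\sum_{\mathcal I=[i,j)}V^{n-j}z_{\mathcal I}.\tag{24}$$

Dyadic intervals of equal length are disjoint. Apply Minkowski's inequality over the lengths, followed by Lemma 1(ii) and (23):

$$\begin{aligned}\Big(\sum_{n=n_0}^{N-1}|\Delta_n|_V^2\Big)^{1/2}&\le\|\Delta_{n_0}\|+\sum_k\Big(\sum_{|\mathcal I|=2^k}\|z_{\mathcal I}\|^2\Big)^{1/2}\\&\le\|\Delta_{n_0}\|+C\beta\log N\,(N+N^{1/4}E).\end{aligned}$$

Also, $\|\Delta_{n+1}-\Delta_n\|\le C|\Delta_n|_V+C\beta\sqrt N$ by (22). In view of (21), the term containing $E$ can be absorbed. For large $N$, this gives

$$E\le C\big(\|\Delta_{n_0}\|+N^{3/4}\big).$$

Applying (23) to $[n_0,N)$, we then obtain, for large $N$,

$$\|\Delta_N\|\le\|\Delta_{n_0}\|+C\beta N+C\beta N^{1/4}E\le\tfrac32\|\Delta_{\lceil N/2\rceil}\|+N^{3/4}.$$

Since $3/2<2^{3/4}$, induction proves both assertions.

**Step 4.** Estimate the last residual. Formula (24) holds for any partition into intervals. Starting from the right, partition $[n_0,N)$ into $O(\log N)$ intervals $\mathcal I=[i,j)$ with $|\mathcal I|\le N-j+1$. Lemma 1(iii), (21) and (23) imply

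$$\begin{aligned}|\Delta_N|_V&\le CN^{-1/4}\|\Delta_{n_0}\|+C\sum_{\mathcal I}|\mathcal I|^{-1/4}\|z_{\mathcal I}\|\\&\le O(\sqrt N)+C\beta\log N\,(N^{3/4}+E)=O(\sqrt N).\end{aligned}$$

Therefore $r(x_N)\le CN^{-1}(|X_N|_V+|\Delta_N|_V)=O(N^{-1/2})$, uniformly over the problems. □

## 4. Examples

**Example 1.** The bound $R_N\ge cN^{-1/2}$ holds for all parameters in (2). Take $H_1=\mathbb R$, $H_2=\mathbb R^2$, $Ax=(x,0)$, $U=I$ and $u=1$. Let $T=(1-\gamma_2)I+\gamma_2G$, where $G$ is the rotation through $\vartheta=N^{-1/2}$. Then

$$V_\tau=1-\tau\gamma_2(1-\cos\vartheta)\in[1-1/(2N),1].$$

Hence $x_N\ge1/2$ and $r(x_N)=2\gamma_2\sin(\vartheta/2)\,x_N\ge cN^{-1/2}$.

**Example 2.** Let $\gamma_1=\gamma_2=1/2$, $\alpha_n=1/(n+1)$ and

$$\tau_n=1\pm10^{-3}(n+1)^{-p},$$

with independent fair signs. By [2], the iteration converges strongly for every choice of signs and every consistent problem. For almost every choice of signs, our theorems give the following behavior.

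| $p$ | Worst-case residual $R_N$ |
|---|---|
| $0$ | does not tend to zero |
| $1/8$ | at least $cN^{-1/4}$ infinitely often |
| $1/3$ | of exact order $N^{-1/2}$ |

The second row shows that convergence of the step sizes does not preserve the constant-step rate. In the third row the rate is preserved, although $\sum|\tau_{n+1}-\tau_n|^2=\infty$ almost surely.

## 5. Conclusions

In infinite dimensions, the convergence theorem of [2] has no accompanying residual rate for almost every nondegenerate i.i.d. step size sequence in a compact admissible interval. This holds for any fixed admissible viscosity parameters, and already for linear mappings with $A=I$. For linear mappings, constant $h$ and $\alpha_n=1/(n+1)$, the critical decay exponent of random step size fluctuations is $1/4$.

Our lower bounds use problems that depend on the realized step sizes. They make no assertion about one problem fixed before the steps are drawn. The endpoint $p=1/4$, the exact order of $R_N$ for $0<p<1/4$, and the validity of Theorem 3(ii) for nonlinear mappings are not settled here.
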